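\documentclass[11pt,fleqn]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\at}{\mathcal{A}}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\SE}{\mathit{SE}}
\newcommand{\UE}{\mathit{UE}}
\newcommand{\atm}[1]{\mathit{Atm}(#1)}
\newcommand{\naf}{\mathit{not}\,}
\newcommand{\la}{\leftarrow}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\down}{{\downarrow}}
\newcommand{\PiP}{\Pi_2^P}
\newcommand{\SigmaP}{\Sigma_2^P}

\title{Short Proofs for Uniform and Relativized Equivalence\\
in Answer Set Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eiter, Fink, and Woltran showed that strong equivalence of propositional
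disjunctive logic programs relative to a set $A$ of atoms is captured by
$A$-SE-models, and that uniform equivalence relative to $A$ is captured by
$A$-UE-models, provided that $A$ or one of the two programs is finite. They also
showed that, for finite inputs, uniform equivalence and both relativized notions
are $\PiP$-complete. We give short, self-contained proofs of these results. Both
characterizations are obtained by substituting a test program into one
description of the answer sets of an extended program. The finiteness
assumption can be weakened along the way: it suffices that only finitely many
atoms of $A$ occur in the rule heads of one of the programs. For the hardness of
uniform equivalence we use a guard atom, which reduces the comparison under all
sets of facts to the comparison under the empty set.

\medskip\noindent
{\bf Keywords:} answer set semantics, uniform equivalence, strong equivalence,
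relativized equivalence, computational complexity.
\end{abstract}

\section{Introduction}

Under the answer set semantics~\cite{GL91}, two programs with the same answer
sets may behave differently once further rules are added. To replace one part of
a program by another, one therefore needs a notion of equivalence which takes
the possible surroundings of that part into account. Eiter, Fink, and
Woltran~\cite{EFW}, extending~\cite{EF03,Wol04}, determined the model theory and
the complexity of several such notions. The purpose of this paper is to simplify
the proofs of their main results.

\paragraph{Notions of Equivalence.}
Programs $P$ and $Q$ are \emph{strongly equivalent}~\cite{LPV01} if no added
program $R$ makes their answer sets differ. They are \emph{uniformly
equivalent}~\cite{Sag88,Mah88,EF03} if no added set of facts does so. In the
\emph{relativized} versions~\cite{Lin02,Wol04}, the additions may only use atoms
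from a given set $A$.

\begin{example}[\cite{EFW}]\label{ex:intro}
The programs $P=\{a\vee b\la\}$ and $Q=\{a\la\naf b;\; b\la\naf a\}$ are
uniformly equivalent. They are not strongly equivalent: after adding $a\la b$
and $b\la a$, the set $\{a,b\}$ is an answer set of the first program only.
\end{example}

\paragraph{Main Contributions.}
We reprove the following results of~\cite{EFW}, whose statements we cite by
their numbers in the arXiv version.

\begin{itemize}
\item Arbitrary programs are strongly equivalent relative to $A$ iff they have
the same $A$-SE-models (Theorem~\ref{thm:rse}; Theorem~7 of~\cite{EFW}).

\item Programs which are uniformly equivalent relative to $A$ have the same
$A$-UE-models, and the converse holds if $A$ or one of the programs is finite
(Theorem~\ref{thm:rue}; Theorems~3 and~10 of~\cite{EFW}). We prove the converse
under a weaker assumption, namely that only finitely many atoms of $A$ occur in
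the rule heads of one of the programs.

\item For finite programs, uniform equivalence is $\PiP$-complete, even if one
program is positive. For finite programs and finite $A$, both relativized
notions are $\PiP$-complete, even if one program is Horn
(Theorem~\ref{thm:complexity}; Theorems~20 and~29 of~\cite{EFW}).
\end{itemize}

The only outside result we use is the $\SigmaP$-completeness of evaluating
$\exists\forall$ quantified Boolean formulas. The finer complexity
classification for subclasses of programs in~\cite{EFW} is not treated here.

The simplification has three sources. First, we attach to each interpretation
$Y$ a family of \emph{obstacles}, and give the full family to any $Y$ that no
addition can turn into an answer set. This yields a description of the answer
sets of $P\cup R$ without side conditions on $Y$ (Lemma~\ref{lem:key}). Unary
programs test membership in the family, and facts test membership in its
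downward closure. No counterexample to an equivalence has to be analyzed.
Second, the passage from downward closures to maximal elements needs only the
remark that an atom which occurs in no head can be deleted from a model of a
positive program. Third, the hardness proof involves no SE- or UE-models at all.

\paragraph{Related Work.}
SE-models are due to Turner~\cite{Tur03} and restate the here-and-there
characterization of Lifschitz, Pearce, and Valverde~\cite{LPV01}. Our unary test
programs are those of~\cite{LPV01}, relativized as in~\cite{Wol04,EFW}.
In~\cite{EFW}, uniform, relativized strong, and relativized uniform equivalence
each have their own lemma on distinguishing pairs (Lemmas~1, 3, and~5), followed
by a further argument which leads to the respective models. The case of one
finite program is handled there by treating the two programs separately, which
includes restricting models to a finite alphabet and lifting them back.

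The two closest later treatments are by Woltran and by Fink.
Woltran~\cite{Wol08} gives a common proof for the strong and the uniform case,
in a more general setting with separate head and body alphabets, but over a
finite universe. It proceeds through a preorder on interpretations, witnesses
against containment, and maximal pairs. We take the term ``$A$-total'' from that
paper. Fink~\cite{Fin11} captures uniform equivalence of infinite theories by
there-closed countermodels instead of UE-models. In the unrelativized case,
these are the pairs $(Z,Y)$ with $Z\subseteq Y$ outside the downward closure of
our obstacles. The intermediate statement~(\ref{eq:closure}) below is thus known
in substance, from~\cite{Fin11} and from Theorems~1 and~8 of~\cite{EFW}.
Collecting the $A$-SE-models with a fixed second component into one family also
underlies the certificates of Eiter, Tompits, and Woltran~\cite{ETW05}. For
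extensions of the characterizations to other formalisms, see~\cite{PV04,Tru06}.

On the complexity side, Lemma~\ref{lem:sat} is the saturation technique of Eiter
and Gottlob~\cite{EG95}, which we prove for completeness. The reduction
in~\cite{EFW} already contains guessing rules which are triggered by other atoms,
and a rule of the form $g\la\naf w$. Its correctness is shown by computing the
SE- and UE-models of both programs, first for a SAT instance and then for a
quantified formula. Lemma~\ref{lem:guard} applies such a trigger to an entire,
arbitrary positive program, which makes that computation unnecessary.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} contains the definitions. The characterizations are
proved in Section~\ref{sec:char} and the complexity results in
Section~\ref{sec:complexity}. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

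Fix a set $\at$ of atoms. An \emph{interpretation} is a subset of $\at$, and
$\subset$ denotes proper inclusion. A \emph{rule} has the form
\[
a_1\vee\dots\vee a_l\la b_1,\dots,b_m,\naf c_1,\dots,\naf c_n
\qquad (l,m,n\geq 0),
\]
abbreviated $H\la B,\naf C$ with \emph{head} $H=\{a_1,\dots,a_l\}$. It is
\emph{positive} if $n=0$, \emph{Horn} if moreover $l\leq 1$, and \emph{unary} if
it is a \emph{fact} $a\la$ or has the form $a\la b$. The rule with $l=m=n=0$ is
written $\bot$. A \emph{program} is a possibly infinite set of rules; it is
positive, Horn, or unary if all its rules are. We identify a set of atoms with
the corresponding set of facts. The atoms occurring in $P$ form the set
$\atm{P}$, and $P$ is \emph{over} $A$ if $\atm{P}\subseteq A$.

We write $Y\models P$ if $Y$ is a classical model of $P$, reading $\mathit{not}$
as negation. The \emph{reduct} $P^Y$ consists of the rules $H\la B$ such that
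$P$ contains a rule $H\la B,\naf C$ with $C\cap Y=\emptyset$. Thus $Y\models P$
iff $Y\models P^Y$. The set $\AS(P)$ of \emph{answer sets} of $P$ consists of
all $Y$ which are minimal models of $P^Y$. We write $P\equiv Q$ for
$\AS(P)=\AS(Q)$.

\begin{definition}
Let $A\subseteq\at$. Then $P\equiv_s^A Q$ means that $P\cup R\equiv Q\cup R$ for
every program $R$ over $A$, and $P\equiv_u^A Q$ means that
$P\cup F\equiv Q\cup F$ for every $F\subseteq A$. For $A=\at$ we omit the
superscript and obtain strong and uniform equivalence.
\end{definition}

\begin{definition}[\cite{Wol04,EFW}]\label{def:models}
A pair $(X,Y)$ of interpretations with $X=Y$ or $X\subset Y\cap A$ is an
\emph{$A$-SE-model} of $P$ if
\begin{enumerate}
\item[(i)] $Y\models P$;
\item[(ii)] no $Y'\subset Y$ with $Y'\cap A=Y\cap A$ is a model of $P^Y$; and
\item[(iii)] in case $X\subset Y$, some $X'\subseteq Y$ with $X'\cap A=X$ is a
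model of $P^Y$.
\end{enumerate}
It is an \emph{$A$-UE-model} of $P$ if, in addition, every $A$-SE-model $(X',Y)$
of $P$ with $X\subset X'$ has $X'=Y$. The sets of these models are denoted by
$\SE^A(P)$ and $\UE^A(P)$.
\end{definition}

For $A=\at$, condition~(ii) is void, and we obtain the usual sets $\SE(P)$ and
$\UE(P)$ of SE-models and UE-models.

For a family $\mathcal F$ of sets, $\max\mathcal F$ denotes the family of its
inclusion-maximal members, and $\down\mathcal F$ the family of all subsets of
its members. Clearly $\max\down\mathcal F=\max\mathcal F$.

\section{Relativized Strong and Uniform Equivalence}\label{sec:char}

Throughout this section, $A\subseteq\at$ is fixed and $Y_A$ abbreviates
$Y\cap A$. Programs and sets of atoms may be infinite.

\subsection{Introducing Obstacles}

To make $Y$ an answer set, an added program has to eliminate all smaller models
of $P^Y$. If it is over $A$, it sees only their traces on $A$.

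\begin{definition}
For a program $P$ and an interpretation $Y$, let
\[
\Tr_P(Y)=\{X\cap A\mid X\subset Y,\ X\models P^Y\}.
\]
Call $Y$ \emph{$A$-total} for $P$ if $Y\models P$ and $Y_A\notin\Tr_P(Y)$. The
family of \emph{obstacles} to $Y$ is
\[
\Ob_P(Y)=
\begin{cases}
\Tr_P(Y) & \text{if $Y$ is $A$-total for $P$,}\\
\{Z\mid Z\subseteq Y_A\} & \text{otherwise.}
\end{cases}
\]
\end{definition}

So all obstacles are subsets of $Y_A$, and $Y_A$ itself is an obstacle iff $Y$
is not $A$-total. The first lemma translates Definition~\ref{def:models} into
these terms.

\begin{lemma}\label{lem:dict}
$\SE^A(P)=\SE^A(Q)$ iff $\Ob_P(Y)=\Ob_Q(Y)$ for all $Y$. Likewise,
$\UE^A(P)=\UE^A(Q)$ iff $\max\Ob_P(Y)=\max\Ob_Q(Y)$ for all $Y$.
\end{lemma}

\begin{proof}
Conditions (i) and (ii) say that $Y$ is $A$-total for $P$. For $X\subset Y_A$,
condition~(iii) says that $X\in\Tr_P(Y)$. Hence, if $Y_A$ is a (necessarily
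maximal) obstacle, $P$ has no $A$-SE-model with second component $Y$. Otherwise
these $A$-SE-models are $(Y,Y)$ and the pairs $(Z,Y)$ with $Z\in\Ob_P(Y)$, and
the $A$-UE-models among them are $(Y,Y)$ and the pairs with $Z\in\max\Ob_P(Y)$.
Thus $\SE^A(P)$ and the families $\Ob_P(Y)$ determine each other, as do
$\UE^A(P)$ and the families $\max\Ob_P(Y)$.
\end{proof}

Both characterizations will be read off from the next lemma.

\begin{lemma}\label{lem:key}
For every program $R$ over $A$, we have $Y\in\AS(P\cup R)$ iff $Y_A\models R^Y$
and no member of $\Ob_P(Y)$ is a model of $R^Y$.
\end{lemma}

\begin{proof}
Since $X\models R^Y$ iff $X\cap A\models R^Y$, the definition of an answer set
reads: $Y\models P$, $Y_A\models R^Y$, and no member of $\Tr_P(Y)$ is a model of
$R^Y$. If $Y$ is $A$-total for $P$, this is the claim. If not, both sides of the
claim are false: the left one because $Y\not\models P$ or $Y_A\in\Tr_P(Y)$, and
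the right one because $Y_A\in\Ob_P(Y)$.
\end{proof}

\subsection{A Characterization for Relativized Strong Equivalence}

\begin{theorem}\label{thm:rse}
For all programs $P$, $Q$ and every set $A$ of atoms, $P\equiv_s^A Q$ iff
$\SE^A(P)=\SE^A(Q)$. Moreover, $P\equiv_s^A Q$ already follows if
$P\cup R\equiv Q\cup R$ for all unary $R$ over $A$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:key}, programs with the same obstacles are strongly equivalent
relative to $A$. Conversely, for $Z\subseteq Y_A$ consider the unary program
\[
R_{Z,Y}=Z\cup\{p\la q\mid p,q\in Y_A\setminus Z\}.
\]
Its models within $Y_A$ are exactly $Z$ and $Y_A$. If $Y_A$ is an obstacle, then
so is $Z$. Hence Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:unary}
Y\notin\AS(P\cup R_{Z,Y})\quad\text{iff}\quad Z\in\Ob_P(Y).
\end{equation}
So programs which are equivalent under all unary additions over $A$ have the
same obstacles. Now apply Lemma~\ref{lem:dict}.
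\end{proof}

\subsection{A Characterization for Relativized Uniform Equivalence}

\begin{theorem}\label{thm:rue}
Let $P$ and $Q$ be programs and let $A$ be a set of atoms.
\begin{enumerate}
\item[$(a)$] If $P\equiv_u^A Q$, then $\UE^A(P)=\UE^A(Q)$.
\item[$(b)$] The converse holds if, for at least one of the two programs, only
finitely many atoms of $A$ occur in its rule heads. In particular, it holds if
one of $P$, $Q$, $A$ is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F\subseteq A$. If $F\not\subseteq Y$, then $Y$ is an answer set of neither
$P\cup F$ nor $Q\cup F$. If $F\subseteq Y$, Lemma~\ref{lem:key} says that
$Y\notin\AS(P\cup F)$ iff $F\in\down\Ob_P(Y)$. Therefore
\begin{equation}\label{eq:closure}
P\equiv_u^A Q\quad\text{iff}\quad
\down\Ob_P(Y)=\down\Ob_Q(Y)\text{ for all }Y.
\end{equation}
Taking maximal members and applying Lemma~\ref{lem:dict} yields~$(a)$.

For $(b)$, let $P$ be the program with finitely many head atoms in $A$, and
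fix~$Y$. By Lemma~\ref{lem:dict}, $\Ob_P(Y)$ and $\Ob_Q(Y)$ have the same family
$\mathcal M$ of maximal members. We show that every $Z\in\Ob_P(Y)\cup\Ob_Q(Y)$
is contained in a member of $\mathcal M$. Then both downward closures equal
$\down\mathcal M$, and (\ref{eq:closure}) applies. The case $Y_A\in\mathcal M$
is trivial, so let $Y$ be $A$-total for $P$.

If $Y_A\setminus Z$ is finite, only finitely many sets lie between $Z$ and
$Y_A$, so $Z$ extends to a maximal member of the family it was taken from. If
$Y_A\setminus Z$ is infinite, it contains an atom $a$ which occurs in no head of
$P$. Deleting $a$ from $Y$ makes no head of $P^Y$ false and no body true, so
$Y\setminus\{a\}\models P^Y$. Thus $Y_A\setminus\{a\}$ belongs to $\Ob_P(Y)$. It
contains $Z$, and it is maximal because $Y_A\notin\Ob_P(Y)$.
\end{proof}

Setting $A=\at$ gives the unrelativized result.

\begin{corollary}
$P\equiv_u Q$ implies $\UE(P)=\UE(Q)$. The converse holds if $P$ or $Q$ is
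finite.
\end{corollary}

\begin{example}
In Example~\ref{ex:intro}, take $A=\at=\{a,b\}$. The obstacles of $P$ and $Q$
differ only at $Y=\{a,b\}$, where $\Ob_P(Y)=\{\{a\},\{b\}\}$ and
$\Ob_Q(Y)=\{\emptyset,\{a\},\{b\}\}$. These families have the same downward
closure, while $R_{\emptyset,Y}$ tells them apart.
\end{example}

Part~$(b)$ also covers infinite programs with infinitely many input atoms, as
long as these atoms occur only in rule bodies. The assumption cannot be dropped
altogether.

\begin{example}[{\cite[Example~10]{EFW}}]
Let $A=\at=\{a_i\mid i\geq 1\}$, $P=\{a_i\la\ \mid i\geq 1\}$, and
$Q=\{a_i\la\naf a_i;\; a_i\la a_{i+1}\mid i\geq 1\}$. The only model of either
program is $\at$. The family $\Ob_P(\at)$ is empty, and $\Ob_Q(\at)$ is the
chain of all sets $\{a_1,\dots,a_i\}$, $i\geq 0$. Neither has a maximal member,
but their downward closures differ.
\end{example}

\section{Computational Complexity}\label{sec:complexity}

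From now on programs are finite, the supply $\at$ of atoms is infinite, and
$e\in\{s,u\}$. An answer set of a program contains only atoms of that program.
If $P$ and $R$ share no atom, then reducts and minimality are evaluated
separately on the two alphabets, so that
$\AS(P\cup R)=\{Y\cup Y'\mid Y\in\AS(P),\ Y'\in\AS(R)\}$. Consequently,
\begin{align}
P\equiv_u Q &\quad\text{iff}\quad P\equiv_u^{\atm{P\cup Q}}Q,
\label{eq:own}\\
P\equiv_e^A Q &\quad\text{iff}\quad P\equiv Q,
\qquad\text{provided that } A\cap\atm{P\cup Q}=\emptyset.
\label{eq:foreign}
\end{align}

We start with the upper bound.

\begin{lemma}\label{lem:member}
Deciding $P\equiv_e^A Q$, given $P$, $Q$, and a finite set $A$, is in $\PiP$. So
is deciding $P\equiv_u Q$.
\end{lemma}

\begin{proof}
To refute $P\equiv_e^A Q$, guess $Y\subseteq\atm{P\cup Q}\cup A$ and
$Z\subseteq Y_A$. Put $R=Z$ if $e=u$, and $R=R_{Z,Y}$ if $e=s$; the latter
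suffices by Lemma~\ref{lem:key} and~(\ref{eq:unary}). Checking an answer set is
in coNP, so two calls to an NP oracle verify that $Y$ is an answer set of
exactly one of $P\cup R$ and $Q\cup R$. The second claim follows
by~(\ref{eq:own}).
\end{proof}

For the lower bounds, let $\Phi=\exists E\,\forall U\,\phi$, where $E$ and
$U\neq\emptyset$ are disjoint sets of variables and $\phi$ is a formula over
$E\cup U$ in disjunctive normal form. Deciding whether such a $\Phi$ is true is
$\SigmaP$-complete~\cite{Sto76,Wra76}. Regard the literals $v$ and $\bar v$ as
atoms. Identify each disjunct with the set of its literals, and each assignment
with the set of literals it makes true. With a new atom $w$, let
\[
\Gamma_\Phi=\{v\vee\bar v\la\ \mid v\in E\cup U\}\ \cup\
\{u\la w;\ \bar u\la w\mid u\in U\}\ \cup\
\{w\la D\mid D\text{ a disjunct of }\phi\}.
\]

\begin{lemma}[cf.~\cite{EG95}]\label{lem:sat}
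$\Phi$ is true iff some minimal model of $\Gamma_\Phi$ contains $w$.
\end{lemma}

\begin{proof}
For each assignment $\alpha$ to $E$, the set
$S_\alpha=\alpha\cup\{u,\bar u\mid u\in U\}\cup\{w\}$ is a model, and every
model containing $w$ includes some $S_\alpha$. It remains to see when $S_\alpha$
is minimal. A model $M\subset S_\alpha$ includes $\alpha\cup\beta$ for some
assignment $\beta$ to $U$. It omits $w$, since otherwise $M=S_\alpha$. So it
includes no disjunct, and $\alpha\cup\beta$ falsifies $\phi$. Conversely, if
$\alpha\cup\beta$ falsifies $\phi$, it is itself a model properly included in
$S_\alpha$. Hence $S_\alpha$ is minimal iff $\alpha\cup\beta$ satisfies $\phi$
for all $\beta$.
\end{proof}

The step to uniform equivalence does not depend on the shape of $\Gamma_\Phi$.
We guard every rule by an atom which any relevant fact switches on.

\begin{lemma}\label{lem:guard}
Let $\Gamma$ be a positive program, $w\in\atm{\Gamma}$, and $g$ a new atom. Put
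\begin{align*}
G&=\{H\la B,g\mid (H\la B)\in\Gamma\}\cup\{g\la v\mid v\in\atm{\Gamma}\},\\
P&=G\cup\{g\la\},\qquad Q=G\cup\{g\la\naf w\}.
\end{align*}
Then $P\equiv_u Q$ iff no minimal model of $\Gamma$ contains $w$.
\end{lemma}

\begin{proof}
By~(\ref{eq:own}) we need only add sets $F\subseteq\atm{\Gamma}\cup\{g\}$. If
$F\neq\emptyset$, then $G\cup F$ entails $g$, so every reduct of $P\cup F$ or
$Q\cup F$ has the same models as $G\cup F$. Hence $P\equiv_u Q$ iff $P\equiv Q$.

If $w\notin Y$, then $Q^Y=P=P^Y$. If $w\in Y$, then $Q^Y=G$, whose only minimal
model is $\emptyset\neq Y$. Thus $\AS(Q)=\{Y\in\AS(P)\mid w\notin Y\}$. Finally,
the answer sets of $P$ are the sets $M\cup\{g\}$ with $M$ a minimal model of
$\Gamma$.
\end{proof}

\begin{theorem}\label{thm:complexity}
For finite programs $P$ and $Q$, the following hold.
\begin{enumerate}
\item[$(a)$] Deciding $P\equiv_u Q$ is $\PiP$-complete. It remains hard if $P$
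is positive and $Q$ has a single occurrence of $\mathit{not}$.
\item[$(b)$] For $e\in\{s,u\}$, deciding $P\equiv_e^A Q$ with a finite set $A$
as part of the input is $\PiP$-complete. It remains hard for every fixed finite
$A$, even if $Q$ is Horn.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership is Lemma~\ref{lem:member}. For $(a)$, apply Lemma~\ref{lem:guard} to
$\Gamma_\Phi$. The resulting programs are computable in polynomial time, and by
Lemma~\ref{lem:sat} they are uniformly equivalent iff $\Phi$ is false.

For $(b)$, choose the atoms of $\Gamma_\Phi$ outside $A$, and let
$P=\Gamma_\Phi\cup\{\la\naf w\}$ and $Q=\{\bot\}$. The answer sets of $P$ are
the minimal models of $\Gamma_\Phi$ containing $w$, and $Q$ has none.
By~(\ref{eq:foreign}) and Lemma~\ref{lem:sat}, $P\equiv_e^A Q$ iff $\Phi$ is
false. (If the atoms of $A$ are required to occur in the programs, as
in~\cite{EFW}, add the tautologies $a\la a$, $a\in A$, to $P$.)
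\end{proof}

\section{Conclusion and Further Work}\label{sec:conclusion}

Relative to $A$, strong equivalence is equality of the families of obstacles,
and uniform equivalence is equality of their downward closures. The
$A$-SE-models list the obstacles and the $A$-UE-models list the maximal ones.
Finiteness is needed only to recover the downward closures from their maximal
members, and for this it is enough that one program has finitely many head atoms
in $A$. For finite programs, the hardness of uniform equivalence comes down to
minimal-model reasoning behind a guard atom.

It remains to be seen whether the same method also shortens the complexity
analysis of~\cite{EFW} for head-cycle free and Horn programs, and the
characterizations of equivalence under projection~\cite{ETW05}.

\end{document}
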